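\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cV}{\mathcal V}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BLIND}{\mathrm{BLIND}}

\title{Optimal Incentive Compatible Queues Without Money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler that asks users how long their jobs will take receives answers that are both noisy and self-interested. Grosof and Mitzenmacher modeled this as an M/G/1 queue without money. There are finitely many job sizes and estimates, their joint distribution is known, and users cannot see the queue. They analyzed two policies. We find the optimal one.

Allowing the scheduler to delay the release of finished jobs, we prove that at every load the least mean response time of any incentive compatible policy is attained by a Gittins index policy computed from a \emph{virtual} size-estimate matrix. An exactly incentive compatible policy within $\epsilon$ of this optimum can be found in time polynomial in the input size and $\log(1/\epsilon)$. Our formula for the optimum has a version for schedulers that cannot delay releases, and another for general size distributions of finite variance.

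We also determine for which finite size distributions noise can make estimates worthless. If every partly served job has smaller expected remaining size than a new job, then sufficiently noisy estimates cannot improve on First-Come First-Served. Otherwise an incentive compatible policy beats every blind policy even if the estimate is exact with arbitrarily small probability and is uniformly random the rest of the time. More accurate estimates can make the optimum strictly worse. Finally, we give a two-class policy with delayed releases that is truthful even for users who know all other jobs, works with any number of servers, and is optimal up to an additive term that does not depend on the load.
\end{abstract}

\section{Introduction}

Cluster schedulers commonly ask each user for the running time of their job, and then favor the jobs declared to be short. Users can only guess at these times, and they gain by shading their guesses. Where there are no prices, the scheduler must discourage false declarations by delaying jobs. But a job that overruns may belong to an honest user, so the delay that deters lying also adds to the mean response time.

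Grosof and Mitzenmacher \cite{GM} introduced a queueing model of this conflict. Each user privately sees a noisy estimate of their job's size and declares an estimate to the scheduler. They proposed two policies, BlindTrust and MeasuredTrust, which send an overrunning job to the back of the queue with some probability, and they showed how to find the probabilities that make honesty an equilibrium. When estimates are noisy, there may be none. Their work does not say what the best incentive compatible policy is. They asked how much correlation between sizes and estimates is needed to beat a blind policy, and they asked about multiple servers and continuous distributions. They also set aside the version in which users know the state of the queue or future arrivals.

Without incentives, the Gittins policy minimizes mean response time when job sizes are uncertain. Our main result is the counterpart of this fact for strategic users. Throughout, sizes and estimates take finitely many values and the scheduler may hold back a finished job, unless we say otherwise.

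We state our results in Section~\ref{sec:results}. In Theorem~\ref{thm:opt}, we prove that the optimal incentive compatible policy is again an index policy. The Gittins index is a probability of completion divided by an expected amount of service. We keep the denominator, and compute the numerator from a virtual matrix that accounts for the incentives. The resulting policy is optimal even against policies that idle, randomize, or use the whole history of the queue.

In Theorem~\ref{thm:noise}, we answer the question about correlation. Whether there is a noise threshold at all is decided by the size distribution. In the numerical study of \cite{GM}, for instance, neither of their policies is incentive compatible at error rates above $0.33$. We show that in the same setting an incentive compatible policy beats the best blind policy at every error rate in $(0,0.75)$. At $0.75$ the estimates are independent of the sizes. We also give an example in which useful estimates become useless when users learn more.

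In Theorem~\ref{thm:visible}, we treat fully informed users and multiple servers together. A two-class policy is truthful on every sample path, and its distance from the optimum stays bounded as the load approaches $1$. In Theorem~\ref{thm:ext}, we extend the formula for the optimum to schedulers that cannot hold finished jobs, and to general size distributions.

\section{Related Work}

\subsection{Incentive compatible queues}

With money, private service requirements can be elicited by prices or auctions \cite{MW,KM}. Af\`eche \cite{Afeche} combines incentive constraints with the achievable region of a queue, and shows that a revenue maximizer may delay jobs on purpose. Our holds are his strategic delay. They are also a form of money burning \cite{HR}.

Without money, the closest work is \cite{GM}, whose model we use. Feige and Tennenholtz \cite{FT} study users who are unsure of their job lengths, in a static problem with a common deadline. Other work relies on an aversion to lying \cite{EIZ} or on long-lived users \cite{Lin}.

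Describing an optimal mechanism by a virtual objective goes back to Myerson \cite{Myerson}. Cai, Daskalakis and Weinberg \cite{CDW12} compute optimal auctions as lotteries over virtual welfare maximizers, and Cai, Devanur and Weinberg \cite{CDW16} obtain virtual values from multipliers on the incentive constraints. Theorem~\ref{thm:opt} follows this plan. Multipliers and randomized priorities are also familiar from constrained scheduling \cite{NR}. The polyhedral theory of achievable regions \cite{BN} assumes finitely many job states. Here a job can be preempted at any age, so we use a compactness argument instead.

\subsection{Queueing with estimates}

Scheduling with estimates that are not strategic is studied in \cite{Mitz,SGM}, among others. The idea that one low priority class can store nearly all the work in heavy traffic appears in \cite{CD,LLSW}. Theorem~\ref{thm:visible} uses this idea and adds deadlines that a user cannot influence.

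\subsection{Queueing background}

We rely on the optimality of the Gittins policy \cite{Olivier,Gittins,SH} and on the SOAP formula \cite{SOAP}, both stated in Section~\ref{sec:background}. For standard M/G/1 facts, see \cite{HB}. The size distributions for which First-Come First-Served (FCFS) is the best blind policy are identified in \cite{AAR}.

\section{Definitions and Notation}
\label{sec:model}

Jobs arrive in a Poisson process of rate $\lambda$ at a server of speed $1$. Each job has a \emph{size} $S$ in $Z=\{z_1,\dots,z_n\}$, where $n\ge2$ and $0=z_0<z_1<\dots<z_n$. It also has an \emph{internal estimate} in $\{1,\dots,m\}$. (In \cite{GM}, $m=n$.) Independently across jobs, the size is $z_i$ and the internal estimate is $j$ with probability $M_{ij}$. The row sums $p_i$ and the column sums $R_j$ of $M$ are positive, and the load $\rho=\lambda E[S]$ lies in $(0,1)$. Everyone knows $Z$, $M$ and $\lambda$.

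Each user has one job, sees only its internal estimate $j$, and gives a \emph{declared estimate} $k$ on arrival. The user is \emph{honest} if $k=j$. A job's \emph{age} is the service it has received. The ages in $[z_{\ell-1},z_\ell)$ form \emph{stage} $\ell$.

A \emph{policy} may use its own coins and all arrivals, declarations, ages and completions seen so far. It may preempt, share the server, or idle. It may also \emph{hold} a finished job before releasing it. Response time runs from arrival to release. Let $U_{ik}$ be the mean response time of a job of size $z_i$ and declaration $k$ that arrives to the stationary system when all other users are honest. We consider all policies for which a stationary regime exists and the matrix $U$ is finite. With the notation $\ip{A}{B}=\sum_{i,k}A_{ik}B_{ik}$, the overall mean response time is $E[T]=\ip MU$.

\begin{definition}
A matrix $U$ is \emph{truthful} if $\sum_iM_{ij}U_{ij}\le\sum_iM_{ij}U_{ik}$ for all $j,k$. A policy is \emph{incentive compatible} if its matrix is truthful. We write $\OPT$ for the infimum of $E[T]$ over incentive compatible policies, and $\BLIND$ for the infimum over policies that ignore declarations. The estimates are \emph{useful} if $\OPT<\BLIND$.
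\end{definition}

Adding a function of $i$ alone to $U_{ik}$ does not affect truthfulness. In particular, blind policies are incentive compatible.

\begin{definition}
For a nonnegative $m\times m$ matrix $\alpha$, let
\[
V^\alpha_{ik}=M_{ik}+\sum_j\bigl(\alpha_{kj}M_{ik}-\alpha_{jk}M_{ij}\bigr).
\]
The set $\cV$ of \emph{virtual matrices} consists of those $V^\alpha$ that are nonnegative. For $V\in\cV$, let $\Gamma(V)$ be the infimum of $\ip VU$ over all policies, incentive compatible or not. The \emph{$V$-index} of a job with declaration $k$ and age $a$ is
\begin{equation}\label{eq:index}
\gamma^V_k(a)=\max_{y\in Z,\ y>a}\ \frac{\sum_{i:\,a<z_i\le y}V_{ik}}{\sum_{i:\,z_i>a}M_{ik}\,(\min(z_i,y)-a)} .
\end{equation}
If no honest job with declaration $k$ exceeds age $a$, the index is $0$.
\end{definition}

Every $V^\alpha$ has row sums $p_i$. So $\cV$ is a bounded affine image of a polyhedron, that is, a polytope. It contains $M$, and its members vanish wherever $M$ does. Rearranging terms gives
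\begin{equation}\label{eq:lagrange}
\ip{V^\alpha}{U}=\ip MU+\sum_{j,k}\alpha_{jk}\sum_iM_{ij}(U_{ij}-U_{ik}).
\end{equation}
Hence
\begin{equation}\label{eq:weak}
\ip{V^\alpha}U\le\ip MU\qquad\text{for every truthful }U.
\end{equation}

Our last definition measures how much unfinished work can be kept waiting per unit of delay, without rewarding a lie. Let $L_{\ell k}=\sum_{i\ge\ell}M_{ik}(z_i-z_{\ell-1})$.

\begin{definition}
A \emph{menu} is a pair $(w,d)$ of nonnegative $n\times m$ matrices such that the matrix $D_{ik}=d_{ik}+\sum_{\ell\le i}w_{\ell k}$ is truthful. We write $r^*$ for the largest value of $\ip Lw$ over menus with $\ip MD\le1$.
\end{definition}

One should read $w_{\ell k}$ as a wait at the start of stage $\ell$, and $d_{ik}$ as a hold. The number $r^*$ is the value of a linear program that does not involve $\lambda$. It is finite because $\ip Lw\le z_n\ip MD$, and every menu satisfies $\ip Lw\le r^*\ip MD$. The menu with a unit wait in stage $1$, and the menu with $w_{\ell k}=z_\ell-z_{\ell-1}$, both without holds, show that
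\begin{equation}\label{eq:rlow}
r^*\ge E[S],\qquad r^*\ge \frac{E[S^2]}{2E[S]} .
\end{equation}
In the other direction, suppose that some $V\in\cV$ satisfies
\begin{equation}\label{eq:cert}
E[S]\sum_{i\ge\ell}V_{ik}\ge L_{\ell k}\qquad\text{for all }\ell,k.
\end{equation}
Then \eqref{eq:weak} gives $\ip Lw\le E[S]\ip VD\le E[S]\ip MD$ for every menu, so $r^*=E[S]$.

\subsection{Example}
\label{sec:example}

Let $Z=\{1,2\}$, and consider the two matrices
\[
M=\begin{bmatrix}0.4&0.25\\0.1&0.25\end{bmatrix},\qquad
M'=\begin{bmatrix}0.4&0.15&0.10\\0.1&0.10&0.15\end{bmatrix}.
\]
Both have $E[S]=1.35$. Users know strictly more under $M'$, since merging its last two columns gives $M$.

Under $M$, let declaration $1$ wait one unit in stage $2$, and let declaration $2$ wait half a unit in stage $1$. This is a menu with $\ip MD=0.35$ and $\ip Lw=0.475$. Hence $r^*\ge19/14>E[S]$.

Under $M'$, take $\alpha_{21}=2/9$, $\alpha_{32}=5/27$, and all other entries zero. Then
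\[
E[S]\,V^\alpha=\begin{bmatrix}0.495&0.2225&0.16\\0.105&0.1275&0.24\end{bmatrix},\qquad
L=\begin{bmatrix}0.6&0.35&0.4\\0.1&0.1&0.15\end{bmatrix}.
\]
So \eqref{eq:cert} holds, and $r^*=E[S]$.

By Theorem~\ref{thm:noise} below, at every load an incentive compatible policy beats FCFS under $M$, while none does under $M'$. Therefore no measure of correlation that increases with information can characterize usefulness by a threshold, even for a fixed size distribution.

\section{Results}
\label{sec:results}

We state the results here, collect the queueing tools in Section~\ref{sec:formulas}, and give the proofs in Section~\ref{sec:proofs}. Our main result identifies the optimal policy, which we call VirtualGittins.

\begin{theorem}[Optimal Policy]\label{thm:opt}
For every $Z$, $M$ and $\lambda$ as above:
\begin{enumerate}
\item[(a)] $\displaystyle \OPT=\max_{V\in\cV}\Gamma(V)$.
\item[(b)] For any maximizer $V^*$, the value $\OPT$ is attained by an incentive compatible policy of the following form. It always serves a job of largest $V^*$-index. It breaks ties by a rule drawn at random at the start of each busy period. It holds a job of size $z_i$ and declaration $k$ for a fixed time $d_{ik}$, which is zero unless $V^*_{ik}=0$.
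\item[(c)] For rational input and $\epsilon\in(0,1)$, an exactly incentive compatible policy with $E[T]\le\OPT+\epsilon$ can be computed in time polynomial in the input size and $\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

The choice $V=M$ gives the ordinary Gittins policy, which would be optimal if the estimates were public. A blind policy has the same value of $\ip VU$ for all $V\in\cV$. So part (a) also says that the estimates fail to be useful exactly when the best blind policy attains $\Gamma(V)$ for some $V\in\cV$.

Our next result gives explicit conditions. Let
\[
\nu=\max_{1\le\ell<n}\frac{E[S-z_\ell\mid S>z_\ell]}{E[S]} .
\]
We say that $M$ has \emph{random errors} if $m=n$ and $M_{ij}=p_i\bigl(\beta\mathbf 1\{i=j\}+(1-\beta)q_j\bigr)$, where $\beta\in(0,1)$ and $q$ is a distribution with positive entries. That is, the estimate is exact with probability $\beta$ and is otherwise independent noise.

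\begin{theorem}[Noise Dichotomy]\label{thm:noise}
The following hold at every load.
\begin{enumerate}
\item[(a)] FCFS attains $\OPT$ if and only if $r^*=E[S]$. If $\nu\le1$, the estimates are useful if and only if $r^*>E[S]$.
\item[(b)] If $\nu<1$ and $|M_{ij}-p_iR_j|\le\frac{1-\nu}{4}\,p_iR_j$ for all $i,j$, the estimates are not useful.
\item[(c)] If $\nu\ge1$ and $M$ has random errors, the estimates are useful, however small $\beta$ is. This is shown by a policy that neither idles nor holds.
\end{enumerate}
\end{theorem}

Under random errors, then, there is a noise level beyond which estimates are useless if and only if $\nu<1$. The numerical study in \cite{GM} has sizes $0.4,0.8,1.6,3.2$ with probabilities $\frac12,\frac14,\frac18,\frac18$, so $\nu=1.6$. Its error rate $x$ corresponds to uniform $q$ and $\beta=1-4x/3$. Part (c) applies for all $x\in(0,3/4)$.

We next allow $c$ servers of speed $1/c$, with each job using at most one server at a time. We also give the users more information. A policy is \emph{pathwise incentive compatible} if honesty minimizes a user's expected response time for every fixed choice of the arrival times, sizes and declarations of all other jobs. The expectation is over the user's own size, given the internal estimate, and over the scheduler's coins. Such a policy is incentive compatible, and remains so if users see the queue.

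\begin{theorem}[Informed Users and Multiple Servers]\label{thm:visible}
With $c\ge1$ servers, every incentive compatible policy has
\[
E[T]\ge\frac{E[S^2]}{2r^*(1-\rho)} .
\]
There is a pathwise incentive compatible policy, TwoDeadline, which does not use $\lambda$ and has
\[
E[T]\le\frac{E[S^2]}{2r^*(1-\rho)}+4cz_n+C ,
\]
where $C$ depends only on $Z$ and $M$.
\end{theorem}

Our last result removes two of our assumptions, one at a time. It concerns a single server.

\begin{theorem}[Extensions]\label{thm:ext}\leavevmode
\begin{enumerate}
\item[(a)] Forbid holds in the definitions of $\OPT$ and $\Gamma$, but allow idling. Let $\cV^+$ be the set of all $V^\alpha$ with $\sum_{i\ge\ell}V^\alpha_{ik}\ge0$ for all $\ell,k$. Then $\OPT=\max_{V\in\cV^+}\Gamma(V)$, and a randomized policy attains it.
\item[(b)] Allow holds, and let $S>0$ have any distribution with $E[S^2]<\infty$. Suppose there are finitely many estimates, with distinct conditional size distributions. Read the columns of $M$ and $V$ as measures, and take a supremum over all $y>a$ in \eqref{eq:index}. Then $\OPT=\max_{V\in\cV}\Gamma(V)$. Incentive compatible policies that randomize among finitely many $V$-index policies and add holds come arbitrarily close to $\OPT$.
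\end{enumerate}
\end{theorem}

\section{Formulas}
\label{sec:formulas}

\subsection{Gittins and SOAP background}
\label{sec:background}

Give each job in an M/G/1 queue a positive holding cost that depends on its class and age, and is zero after completion. A job's Gittins index is the supremum, over stopping ages, of its expected decrease in holding cost divided by its expected service. Any policy that always serves a job of largest Gittins index minimizes the mean total holding cost among nonclairvoyant policies \cite[Theorem V.1]{SH}. We use this theorem in the following form.

\begin{lemma}\label{lem:gittins}
Let $V\in\cV$ satisfy $V\ge\eta M$ for some $\eta>0$. Any policy without holds that always serves a job of largest $V$-index has $\ip VU=\Gamma(V)$.
\end{lemma}

\begin{proof}
Since $V\ge0$, holds cannot decrease $\ip VU$, so we consider policies without them. Give a job with declaration $k$ in stage $\ell$ the holding cost $\sum_{i\ge\ell}V_{ik}/\sum_{i\ge\ell}M_{ik}$. This is positive on every stage that honest jobs reach.

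Until stage $\ell$ ends, the scheduler cannot tell the sizes $z_\ell,\dots,z_n$ apart. So a job that reaches this stage spends mean time $U_{\ell k}-U_{\ell-1,k}$ in it, where $U_{0k}=0$. By Little's law, the mean total holding cost is
\[
\lambda\sum_{\ell,k}\Bigl(\sum_{i\ge\ell}V_{ik}\Bigr)(U_{\ell k}-U_{\ell-1,k})=\lambda\ip VU .
\]
The holding cost changes only at ages in $Z$, so only these stopping ages matter. The Gittins index is therefore \eqref{eq:index}.
\end{proof}

A SOAP policy assigns a \emph{rank} to each pair of declaration and age. It serves the job of least rank, and breaks ties in order of arrival. Our ranks are nonincreasing within each stage. For a rank $r$, let $\rho_{<r}$ be $\lambda$ times the mean service an honest job receives before its rank is first at least $r$. Let $\rho_{\le r}$ be the same with ``greater than $r$''. Consider the maximal intervals of ages in $[0,S)$ on which an honest job has rank at most $r$, and let $Q_r$ be $\lambda/2$ times the expected sum of their squared lengths. All three quantities are nondecreasing in $r$.

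For a job of size $s$, let $W(a)$ be its largest rank over the ages in $[a,s)$. By \cite[Theorem 5.5]{SOAP}, its mean response time is
\begin{equation}\label{eq:soap}
\frac{Q_{W(0)}}{(1-\rho_{<W(0)})(1-\rho_{\le W(0)})}+\int_0^s\frac{da}{1-\rho_{<W(a)}} .
\end{equation}

All non-idling single-server policies have the same busy periods and the same workload $Y$, with
\[
E[Y]=\frac{\lambda E[S^2]}{2(1-\rho)} .
\]
FCFS has $E[T]=E[S]+E[Y]$. A job finishes by the end of its busy period, so without idling or holds every $U_{ik}$ is at most $u^*=(E[Y]+z_n)/(1-\rho)$.

A \emph{lottery} over non-idling policies draws one of them independently at the start of each busy period. The policies we combine in this way use nothing from earlier busy periods. Hence the matrix of a lottery is the corresponding convex combination of their matrices.

\subsection{The cost of holds}

Holds can make any policy incentive compatible. The virtual matrices give the exact cost.

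\begin{lemma}\label{lem:holds}
For every matrix $U$,
\[
\min\{\ip M{U+d}:\ d\ge0,\ U+d\text{ is truthful}\}=\max_{V\in\cV}\ip VU .
\]
\end{lemma}

\begin{proof}
The left side is a linear program. It is feasible, since $U+d$ can be made constant, and it is bounded below by $\ip MU$. By \eqref{eq:lagrange}, its Lagrangian is $\ip{V^\alpha}{U+d}$. The infimum of this over $d\ge0$ is $\ip{V^\alpha}U$ if $V^\alpha\ge0$, and is $-\infty$ otherwise. Now apply strong duality.
\end{proof}

\subsection{Work conservation}

Consider any policy with $c$ servers. Let $w_{\ell k}$ be the mean time that a job with declaration $k$ spends in stage $\ell$, given that it gets there, beyond the $c(z_\ell-z_{\ell-1})$ needed to serve it. As before, this does not depend on the job's eventual size. Let $d_{ik}$ be the mean hold. Then $U_{ik}=cz_i+D_{ik}$. So the policy is incentive compatible exactly when $(w,d)$ is a menu.

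\begin{lemma}\label{lem:work}
Every policy has
\begin{equation}\label{eq:work}
\ip Lw\ge\frac{E[S^2]}2\Bigl(\frac1{1-\rho}-c\Bigr).
\end{equation}
For $c=1$ the right side is $E[S]E[Y]$, and equality holds if the policy never idles and jobs wait only at the starts of stages. Every incentive compatible policy has
\begin{equation}\label{eq:lower}
E[T]\ge cE[S]+\frac{E[S^2]}{2r^*}\Bigl(\frac1{1-\rho}-c\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The mean workload is at least $E[Y]$, with equality for one non-idling server. It also equals $\lambda$ times the expected integral of a job's remaining size over its stay. Time in service contributes $cS^2/2$ to this integral. (A job with a fraction of a server counts as in service for that fraction of the time.) A unit of waiting in stage $\ell$ contributes at most $S-z_{\ell-1}$, with equality at the start of the stage. Thus $E[Y]\le\lambda(cE[S^2]/2+\ip Lw)$, which gives \eqref{eq:work} and its equality case. For \eqref{eq:lower}, use $E[T]=cE[S]+\ip MD$ and $\ip MD\ge\ip Lw/r^*$.
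\end{proof}

\section{Proofs of results}
\label{sec:proofs}

\subsection{Breaking ties}

Tie-breaking does not affect the optimality of a Gittins policy, but it does affect incentives. We need a compact family of tie-breaking rules.

Let $e=(k,\ell)$ denote stage $\ell$ under declaration $k$. A job with declaration $k$ is \emph{at} $e$ if its age is $z_{\ell-1}$, and \emph{inside} $e$ if its age is in $(z_{\ell-1},z_\ell)$. Write $\gamma^V(e)=\gamma^V_k(z_{\ell-1})$. By \eqref{eq:index}, within each stage the index is nondecreasing in $a$ and continuous in $(V,a)$.

A \emph{threshold policy} is given by a strict order on the pairs $e$, together with a number $\theta(e,e')\in[z_{\ell-1},z_\ell]$ for each $e'$ that precedes $e=(k,\ell)$. It makes a decision whenever a job arrives or ends a stage. Let $e'$ be the first pair in the order with a job at it. Among the jobs inside stages, let $J$ be the one that began its current stage last, and say that $J$ is inside $e$. If $e'$ precedes $e$ and the age of $J$ is less than $\theta(e,e')$, the policy serves the earliest arrival at $e'$. Otherwise it serves $J$. If only one of these two candidates exists, it serves that one.

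A threshold policy \emph{follows} $V$ if its order sorts $\gamma^V(e)$ from largest to smallest and, whenever $e'$ precedes $e=(k,\ell)$ and $a$ is an age inside $e$,
\begin{equation}\label{eq:follow}
a<\theta(e,e')\ \Rightarrow\ \gamma^V_k(a)\le\gamma^V(e'),\qquad
a\ge\theta(e,e')\ \Rightarrow\ \gamma^V_k(a)\ge\gamma^V(e').
\end{equation}

\begin{lemma}\label{lem:ties}
Every $V\in\cV$ is followed by some threshold policy, and any such policy always serves a job of largest $V$-index. If $\pi_t$ follows $V_t$ and $V_t\to V$, then there is a threshold policy $\pi$ following $V$ such that $U^{\pi_t}\to U^\pi$ along a subsequence.
\end{lemma}

\begin{proof}
For existence, sort the pairs. Let $\theta(e,e')$ be the first age in stage $e$ with index at least $\gamma^V(e')$, or $z_\ell$ if there is none.

Now let a threshold policy follow $V$. A job begins a stage only if its index is at least that of the current $J$, and its index does not decrease during the stage. By induction, $J$ has the largest index among the jobs inside stages. The pair $e'$ has the largest index among the other jobs. If $e'$ precedes $e$, then \eqref{eq:follow} shows that the better candidate is served. If not, $J$ is served, and its index is at least $\gamma^V(e)\ge\gamma^V(e')$. Between decisions only the index of the job in service changes, and it does not decrease.

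For the last claim, pass to a subsequence on which the order is constant and the thresholds converge. Let $\pi$ have the limiting parameters. The sorting condition passes to the limit, and so does \eqref{eq:follow} for $a\ne\theta(e,e')$. The case $a=\theta(e,e')$ follows by continuity in $a$. So $\pi$ follows $V$.

Add a job of any size and declaration to the stationary system, and run $\pi$ on the busy period that contains it. Finitely many ages are compared with thresholds. Each is the age of the job in service at the instant of some arrival. The times at which the job in service has an age equal to a threshold form a set of measure zero. So almost surely no Poisson arrival occurs at such a time, and by stationarity neither does the added one. For large $t$, therefore, $\pi_t$ makes the same decisions as $\pi$ throughout this busy period. The added job's response time is at most the remaining length of the busy period, which does not depend on $t$ and has finite mean. Dominated convergence finishes the proof.
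\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{proof}[Proof of (a) and (b)]
The function $\Gamma$ is an infimum of linear functions, so it is upper semicontinuous and attains its maximum on $\cV$. Let $V^*$ be a maximizer and $\Gamma^*=\Gamma(V^*)$. By \eqref{eq:weak}, every incentive compatible policy has $\ip MU\ge\ip{V^*}U\ge\Gamma^*$. Hence $\OPT\ge\Gamma^*$.

Let $\mathcal P$ be the set of matrices of the threshold policies that follow $V^*$. It is nonempty and compact by Lemma~\ref{lem:ties}. The key step is that tie-breaking alone can answer any other virtual matrix:
\begin{equation}\label{eq:answer}
\text{for every $V\in\cV$ there is $U\in\mathcal P$ with }\ip VU\le\Gamma^* .
\end{equation}
To prove this, take $\eta\in(0,1)$ and set
\[
V'_\eta=(1-\eta)V+\eta M,\qquad V_\eta=(1-\eta)V^*+\eta V'_\eta .
\]
Then $V_\eta\in\cV$ and $V_\eta\ge\eta^2M$. Let $U_\eta$ be the matrix of a threshold policy that follows $V_\eta$. By Lemmas~\ref{lem:gittins} and~\ref{lem:ties},
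\[
(1-\eta)\ip{V^*}{U_\eta}+\eta\ip{V'_\eta}{U_\eta}=\Gamma(V_\eta)\le\Gamma^* .
\]
Since $\ip{V^*}{U_\eta}\ge\Gamma^*$, we get $\ip{V'_\eta}{U_\eta}\le\Gamma^*$. As $\eta\to0$ we have $V_\eta\to V^*$ and $V'_\eta\to V$. Lemma~\ref{lem:ties} gives a limit point of $U_\eta$ in $\mathcal P$, which proves \eqref{eq:answer}.

Apply the minimax theorem to $\ip VU$ on $\cV$ and the convex hull of $\mathcal P$. Both sets are compact and convex. By \eqref{eq:answer}, some finite convex combination $U$ of members of $\mathcal P$ has $\ip VU\le\Gamma^*$ for all $V\in\cV$ at once. A lottery realizes $U$. By Lemma~\ref{lem:holds}, there are holds $d\ge0$ such that $U+d$ is truthful and
\[
\Gamma^*\ge\ip M{U+d}\ge\ip{V^*}{U+d}\ge\Gamma^*+\ip{V^*}d .
\]
So this policy has $E[T]=\Gamma^*=\OPT$. Moreover $\ip{V^*}d=0$, so $d_{ik}=0$ wherever $V^*_{ik}>0$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\delta=\min(1/2,\epsilon/(2u^*))$. To \emph{query} a rational $V\in\cV$, set $\tilde V=(1-\delta)V+\delta M$ and compute the matrix $U$ of the SOAP policy with rank $-\gamma^{\tilde V}$.

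A query takes polynomial time by \eqref{eq:soap}. Indeed, $W(0)$ is the rank of the start of a stage, and $\rho_{<r}$ and $\rho_{\le r}$ depend only on how $r$ compares with the $mn$ ranks of this kind. So the integrand is piecewise constant. Its breakpoints, and the endpoints of the intervals in $Q_{W(0)}$, are either stage boundaries or ages at which a ratio in \eqref{eq:index} equals some $\gamma^{\tilde V}(e)$. Each such age solves a linear equation.

Lemma~\ref{lem:gittins} and part (a) give $(1-\delta)\ip VU\le\Gamma(\tilde V)\le\OPT$. The entries of $V$ sum to $1$, so $\ip VU\le u^*$, and hence
\begin{equation}\label{eq:query}
\ip VU\le\OPT+\delta u^* .
\end{equation}

The polytope $\cV$ is an affine image of a rational polyhedron of polynomial size. So its affine hull and separating hyperplanes can be found in polynomial time, and its relative volume is at least $2^{-\mathrm{poly}}$ \cite{GLS}. Query $M$, and then run the ellipsoid method in this affine hull. If the center is outside $\cV$, cut with a separating hyperplane. If the center $V_t$ is in $\cV$, query it to get $U_t$, and discard the points with $\ip V{U_t}<\ip{V_t}{U_t}$. Stop if $\ip{\cdot}{U_t}$ is constant on $\cV$, or once the ellipsoid has smaller volume than $\delta\cV$. This takes polynomially many steps.

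Let $G(V)=\min_t\ip V{U_t}$, the minimum being over all queries, and let $V^\circ$ maximize $G$ on $\cV$. If we stopped for the first reason, then \eqref{eq:query} gives $G(V^\circ)\le\OPT+\delta u^*$. Otherwise some point $V$ of the set $(1-\delta)V^\circ+\delta\cV$ was discarded. This set lies in $\cV$, so $V$ was discarded at a query, and $G(V)\le\OPT+\delta u^*$ by \eqref{eq:query}. The function $G$ is concave with values in $[0,u^*]$, so $G(V)\ge G(V^\circ)-\delta u^*$. In both cases $G(V^\circ)\le\OPT+\epsilon$.

Finally, solve the linear program that chooses a lottery over the queried policies and holds $d\ge0$, minimizing $E[T]$ subject to truthfulness. By Lemma~\ref{lem:holds} and the minimax theorem, its value is $G(V^\circ)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

\begin{proof}[Proof of (a)]
For $c=1$, the bound \eqref{eq:lower} reads $E[T]\ge E[S]+E[Y]E[S]/r^*$. If $r^*=E[S]$, FCFS meets it.

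Now suppose that $r^*>E[S]$, and fix a menu $(w,d)$ with $\ip Lw>E[S]\ip MD$. For each $\ell$ and $k$, define a policy with two FCFS queues. Jobs join the first queue and run without interruption, except that a job with declaration $k$ moves to the second queue on reaching stage $\ell$. (For $\ell=1$ it does so on arrival.) A free server takes a job from the second queue only if the first is empty, and then runs it to completion.

Under this policy every declaration has the same mean wait $f_{\ell k}$ in stage $1$, plus an extra mean wait $g_{\ell k}>0$ for declaration $k$ in stage $\ell$. For $\ell=1$, this is the usual formula for nonpreemptive priorities. For $\ell>1$, the wait in the first queue does not depend on the declaration, and $g_{\ell k}>0$ because another job may arrive while stage $1$ is being served.

Use this policy with probability $\kappa w_{\ell k}/g_{\ell k}$, where $\kappa>0$ makes the probabilities sum to $1$, and add the holds $\kappa d$. Then $U_{ik}=z_i+\bar f+\kappa D_{ik}$ for a constant $\bar f$, and this matrix is truthful. The equality case of Lemma~\ref{lem:work} gives $\bar fE[S]+\kappa\ip Lw=E[S]E[Y]$. Therefore
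\[
E[T]=E[S]+E[Y]-\kappa\Bigl(\frac{\ip Lw}{E[S]}-\ip MD\Bigr),
\]
which beats FCFS.

For the second claim, let $\nu\le1$ and consider the instance with a single estimate. There $L_{\ell1}\le E[S]\,P(S\ge z_\ell)$, so \eqref{eq:cert} holds with $V=M$. By the first claim, FCFS attains $\BLIND$. The second claim now follows from the first.
\end{proof}

\begin{proof}[Proof of (b)]
By part (a), it suffices to verify \eqref{eq:cert}. Let $\delta=(1-\nu)/4$ and $\mu=E[S]$. Let $\mu_k$ be the mean size given internal estimate $k$, so that $|\mu_k-\mu|\le\delta\mu$. Take $V=V^\alpha$ with
\[
\alpha_{jk}=R_k\,\frac{\max(\mu_j-\mu_k,0)}{\mu}\le2\delta R_k .
\]
Then $V_{ik}\ge M_{ik}-2\delta R_kp_i\ge(1-3\delta)p_iR_k\ge0$, so $V\in\cV$. For $\ell=1$,
\[
\mu\sum_iV_{ik}=\mu R_k+\sum_jR_jR_k(\mu_k-\mu_j)=R_k\mu_k=L_{1k}.
\]
For $\ell>1$, we have $(1+\delta)\nu=(1+\delta)(1-4\delta)\le1-3\delta$, and so
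\[
L_{\ell k}\le(1+\delta)R_k\,\nu\mu\,P(S\ge z_\ell)\le\mu\sum_{i\ge\ell}V_{ik}.\qedhere
\]
\end{proof}

For part (c) we change only the tie-breaking of the best blind policy. Users who expect a short job get priority when their job is new, which lowers the mean response time. Users who expect a long job get priority once their job is old, which turns out to cost nothing. A lottery balances the two rewards.

\begin{proof}[Proof of (c)]
Let $\gamma(a)$ be the blind Gittins index, that is, \eqref{eq:index} with the single column $V=M=p$. Let $g=\gamma(0)$ and
\[
F(a)=P(S\le a)-g\,E[\min(S,a)] .
\]
The maximum of $F$ on $Z$ is $0$. For $\ell<n$, we have $\gamma(z_\ell)>g$ exactly when $F(z_{i})>F(z_\ell)$ for some $i>\ell$. Let $y$ be the smallest size with $F(y)=0$. If $y=z_n$, then $g=1/E[S]$, and the inequalities $F(z_\ell)<F(z_n)$ for $1\le\ell<n$ say that $\nu<1$. So $y<z_n$. The index increases strictly within each stage, and therefore
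\begin{equation}\label{eq:y}
\gamma(a)>g\ \text{ for }0<a<y,\qquad\gamma(y)\le g .
\end{equation}

Put a job in group $A$ if its declaration $k$ has $z_k\le y$, and in group $B$ otherwise. Let $q_A=\sum_{k:z_k\le y}q_k\in(0,1)$. An honest job of size $s$ is in group $A$ with probability $\beta+(1-\beta)q_A$ if $s\le y$, and with probability $(1-\beta)q_A$ if $s>y$.

Define three SOAP policies with the lexicographic rank $(-\gamma(a),\text{label})$, using these labels:
\[
\begin{array}{c|cccc}
&A,\ a<y&B,\ a<y&A,\ a\ge y&B,\ a\ge y\\\hline
\pi_0&1&1&3&3\\
\pi_1&0&1&3&3\\
\pi_2&1&1&3&2
\end{array}
\]
By Lemma~\ref{lem:gittins}, $\pi_0$ attains $\BLIND$. For $h=1,2$, let $\Delta_h(s)$ be the mean response time under $\pi_h$ of a job of size $s$ in group $A$, minus that of a job of the same size in group $B$.

\emph{The policy $\pi_1$.} If $s>y$, then \eqref{eq:y} shows that every $W(a)$ has label $3$. Such a rank compares with the rank of each group and age in the same way under $\pi_0$ and $\pi_1$. So by \eqref{eq:soap} these jobs have the same mean response time as under $\pi_0$, and $\Delta_1(s)=0$.

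If $s\le y$, then for $a>0$ the rank $W(a)$ is below that of every new job. So the integral in \eqref{eq:soap} is $s$. The values of $Q$ at the ranks $(-g,0)$ and $(-g,1)$ under $\pi_1$, and at $(-g,1)$ under $\pi_0$, are a common number $Q>0$, because the sets of ages involved differ only at age $0$. Let $\sigma_A=\lambda E[\min(S,y);A]$, define $\sigma_B$ likewise, and let $\sigma=\sigma_A+\sigma_B$. The first term of \eqref{eq:soap} is $Q/(1-\sigma)$ under $\pi_0$. Under $\pi_1$ it is
\[
\frac{Q}{1-\sigma_A}\ \text{ in group }A,\qquad
\frac{Q}{(1-\sigma_A)(1-\sigma)}\ \text{ in group }B .
\]
Hence $\Delta_1(s)<0$ for $s\le y$. With $P_A=P(S\le y,A)$ and $P_B=P(S\le y,B)$, we also get
\[
E[T^{\pi_1}]-\BLIND=\frac{Q\,(P_B\sigma_A-P_A\sigma_B)}{(1-\sigma_A)(1-\sigma)} .
\]
Given $S\le y$, the group is independent of the size, so
\[
\frac{\sigma_A}{\lambda P_A}=E[S\mid S\le y]+y\,\frac{P(S>y,A)}{P(S\le y,A)},
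\]
and similarly for $B$. Since $\beta>0$, the last ratio is smaller for $A$ than for $B$. Thus $E[T^{\pi_1}]<\BLIND$.

\emph{The policy $\pi_2$.} This policy looks at a job's group only from age $y$ on. Given $S>y$, the group is independent of the size. So a blind scheduler could draw the group itself at age $y$ and obtain a system with the same law. That scheduler always serves a job of largest blind index, so $E[T^{\pi_2}]=\BLIND$.

For $s\le y$ the two groups have the same ranks, so $\Delta_2(s)=0$. For $s>y$, the ranks $W_A(a)$ and $W_B(a)$ of the two groups have the same first coordinate, and have labels $3$ and $2$. So every quantity in \eqref{eq:soap} is at least as large for $A$ as for $B$. Let $a^*$ be the first age at which $W_B(0)$ is attained. An honest job of group $B$ exceeds age $a^*$ with positive probability. Its service in the stage starting at $a^*$ counts toward $\rho_{<W_A(0)}$ but not toward $\rho_{<W_B(0)}$. Hence $\Delta_2(s)>0$.

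\emph{The lottery.} Use $\pi_1$ with probability $b$ and $\pi_2$ otherwise, and let $\Delta=b\Delta_1+(1-b)\Delta_2$. Since $E[\Delta_1(S)]<0<E[\Delta_2(S)]$, we can choose $b\in(0,1)$ with $E[\Delta(S)]=0$. For each internal estimate $j$,
\[
\sum_iM_{ij}\Delta(z_i)=\beta p_j\Delta(z_j)+(1-\beta)q_jE[\Delta(S)]=\beta p_j\Delta(z_j).
\]
This is negative if $z_j\le y$ and positive otherwise. So every user prefers the group assigned by an honest declaration. The lottery is incentive compatible, and its mean response time is less than $\BLIND$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:visible}}

TwoDeadline gives each job an early and a late deadline. Neither depends on the job's own size or declaration, which affect only the probability that the late one is used.

\begin{proof}
The lower bound follows from \eqref{eq:lower} and the second inequality in \eqref{eq:rlow}.

\emph{The policy.} Take a menu that attains $r^*$, and scale it so that $\max_{i,k}D_{ik}=1$. Let $\omega=\ip Lw>0$, so that $\ip MD=\omega/r^*$. Let $K=2cz_n$.

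Each job draws an independent uniform $\xi\in[0,1]$. A job with declaration $k$ is \emph{demoted} on reaching the first stage $\ell$ with $\xi<w_{1k}+\dots+w_{\ell k}$. Its \emph{front work} $X$ is the service it receives before it is demoted or finishes. A job of size $z_i$ is \emph{late} if $\xi<D_{ik}$, so every demoted job is late. The servers preemptively run the first $c$ unfinished jobs in the following order: undemoted jobs by arrival time, and then demoted jobs by arrival time.

Consider two imaginary non-idling queues, each with one server of speed $1$. The first receives the whole size of each job, and the second receives only its front work. For a job arriving at time $t_0$, let $Y$ and $Y'\le Y$ be their workloads just before it arrives. Let $N(t)$ be the total front work of the jobs arriving in $(t_0,t]$, and let
\[
\tau=\inf\{t\ge t_0:\ t-t_0\ge Y+K+N(t)\}.
\]
The job is released at its \emph{late deadline} $\tau+K$ if it is late. Otherwise it is released at its \emph{early deadline} $t_0+Y'+K$, which is smaller.

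\emph{The deadlines are met.} The real workload exceeds that of the first imaginary queue by at most $(c-1)z_n$. Indeed, it is at most $(c-1)z_n$ whenever fewer than $c$ jobs are unfinished, and at all other times it drains at rate $1$. The same argument compares the real front work with the second queue.

While undemoted, our job waits only when all servers are doing front work of earlier jobs. This takes time at most $Y'+(c-1)z_n$. Its own service takes time at most $cz_n$. So its front work is done by its early deadline, and if it is not late then it is finished.

We claim next that every job $J$ arriving at or before $t_0$, including our job, is finished by time $\tau$. Just after $t_0$, these jobs have at most $Y+cz_n$ work left. While $J$ waits, all servers are working on these jobs or on the front work of later arrivals. If $J$ is unfinished at time $t$, it has been in service for less than $cz_n$. Hence
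\[
t-t_0<cz_n+(Y+cz_n)+N(t)=Y+K+N(t),
\]
which fails at $t=\tau$. This proves the claim.

\emph{The deadlines are known in time.} Early deadlines are nondecreasing in the order of arrival. So by our job's early deadline, the scheduler has seen the front work of all earlier jobs, and knows $Y'$. It also knows whether our job is late, since the job has finished or been demoted.

By time $\tau$, the scheduler has seen the sizes of all earlier jobs, and knows $Y$. Just after $t_0$, the second imaginary queue has workload at most $Y+K$. On $(t_0,\tau]$ its workload is therefore at most $Y+K+N(t)-(t-t_0)$, so it is empty at $\tau$. It follows that every job arriving by $\tau$ has early deadline at most $\tau+K$. By that time the scheduler has seen all the front work that determines $\tau$. So it can recognize each deadline when it occurs.

\emph{Incentives.} Fix the arrival times, sizes, declarations and coins of all other jobs. This fixes both deadlines. A user with internal estimate $j$ who declares $k$ is late with probability $\sum_iM_{ij}D_{ik}/R_j$. Since $D$ is truthful, $k=j$ minimizes this probability, and hence the expected response time.

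\emph{Mean response time.} A job with declaration $k$ and size at least $z_\ell$ is demoted at stage $\ell$ with probability $w_{\ell k}$. So $E[S-X]=\omega$, and the load $\rho'=\lambda E[X]$ satisfies
\[
1-\rho'=1-\rho\Bigl(1-\frac{\omega}{E[S]}\Bigr)\ge\frac{\omega}{E[S]} .
\]
The standard workload and busy period formulas give
\[
E[Y']=\frac{\lambda E[X^2]}{2(1-\rho')}\le\frac{E[S^2]}{2\omega},\qquad
E[\tau-t_0]=\frac{E[Y]+K}{1-\rho'}\le\frac{E[S]}{\omega}\,(E[Y]+K).
\]
A job is late with probability $\omega/r^*$, independently of its deadlines. Using $r^*\ge E[S]$, we conclude that
\[
E[T]\le K+\frac{E[S^2]}{2\omega}+\frac{E[S]}{r^*}\,(E[Y]+K)
\le\frac{E[S^2]}{2r^*(1-\rho)}+4cz_n+\frac{E[S^2]}{2\omega}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ext}}

\begin{proof}[Proof of (a)]
Call $\sum_{i\ge\ell}V_{ik}$ a tail sum of $V$. For $V\in\cV^+$ the tail sums are nonnegative and add up over $k$ to $P(S\ge z_\ell)$, so $\cV^+$ is a polytope. They vanish on stages that honest jobs never reach.

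Our lemmas carry over as follows. Among policies without holds, Lemma~\ref{lem:gittins} needs only that the tail sums of $V$ be at least $\eta$ times those of $M$. The choice $y=z_n$ in \eqref{eq:index} gives a nonnegative ratio, so negative numerators can be ignored. Thus the index is still nondecreasing within each stage, and Lemma~\ref{lem:ties} holds. In Lemma~\ref{lem:holds}, require $0\le d_{1k}\le\dots\le d_{nk}$. The program is still feasible, since $U+d$ can be made a steeply increasing function of $i$ alone. The infimum of $\ip{V^\alpha}d$ is now finite exactly when $V^\alpha\in\cV^+$, so the lemma holds with $\cV^+$ in place of $\cV$.

The proof of Theorem~\ref{thm:opt}(a) and (b) now gives $\OPT\ge\max_{\cV^+}\Gamma$. It also gives a lottery with matrix $U$, and a $d$ of the above form, such that $U+d$ is truthful and $\ip M{U+d}=\max_{\cV^+}\Gamma$. It remains to add the mean delay $x=d_{\ell k}-d_{\ell-1,k}\ge0$ to each stage $(k,\ell)$ without holds, where $d_{0k}=0$.

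Suppose that honest jobs reach this stage at rate $\lambda'>0$. Keep a first-in first-out buffer of jobs at the start of the stage. Its length is a random integer with mean $\lambda'x$, drawn once and not shown to users. Each job that reaches the stage joins the buffer, and the job at the head takes over its place in the schedule, including its position for tie-breaking. The two jobs have independent remaining sizes with the same law. So the system outside the buffers has the same law as before. By Little's law, this buffer adds exactly $x$ to the mean time in this stage, and nothing to any other stage.

If honest jobs never reach the stage, suspend any job that does for a sufficiently long fixed time. The resulting matrix is at least $U+d$, with equality wherever $M_{ik}>0$. So it is truthful and has the same mean response time.
\end{proof}

\begin{proof}[Proof of (b)]
Here $U_k(s)$ is a function of the size, sums over $i$ are integrals, and we consider the policies for which each $U_k$ is integrable under the size distribution. Equations \eqref{eq:lagrange} and \eqref{eq:weak} are unchanged, so $\OPT\ge\Gamma(V)$ for all $V\in\cV$. Lemma~\ref{lem:gittins} also holds. Indeed, each column of $V$ has a bounded density with respect to the corresponding column of $M$, and we use this density as a size-dependent holding cost \cite[Example V.2]{SH}.

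Let $\mathcal U$ be the convex set of all $U+d$, where $d\ge0$ is bounded and measurable, and $U$ comes from a finite lottery over the policies in Lemma~\ref{lem:gittins}. Each such $U$ has $U_k(s)\le(E[Y]+s)/(1-\rho)$. Let $v$ be the infimum of the mean response time over the truthful members of $\mathcal U$.

This program has finitely many constraints, and they can all be met strictly. To see this, choose a finite partition of the sizes on which the conditional laws $P_1,\dots,P_m$ are distinct probability vectors. Let $d_k(s)$ be a large multiple of the squared distance from $P_k$ to the indicator vector of the cell containing $s$. Declaring $k$ instead of $j$ raises the expected hold by that multiple of $\|P_k-P_j\|^2>0$.

By Lagrangian duality under Slater's condition, there is $\alpha\ge0$ such that $v$ is the infimum of $\ip{V^\alpha}{U+d}$ over $\mathcal U$. Since $v$ is finite, $V^\alpha\ge0$. The index policy of $V_\eta=(1-\eta)V^\alpha+\eta M$ shows that $(1-\eta)v\le\Gamma(V_\eta)$. Letting $\eta\to0$ and using upper semicontinuity, we get $\OPT\le v\le\Gamma(V^\alpha)\le\OPT$.
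\end{proof}

\section{Conclusion}

Private estimates leave the form of optimal single-server scheduling intact. The scheduler should still serve by a Gittins index, and incentives enter through the virtual matrix, the tie-breaking and the holds. Whether very noisy estimates are worth collecting depends on the job size distribution.

Several questions remain. We assume finitely many estimates, and we do not know under what conditions Theorem~\ref{thm:opt} extends to a continuum of them. For informed users or several servers, we determine the optimum only up to an additive term, which depends on $Z$, $M$ and the number of servers. Our optimal policies may hold jobs or idle, and we have not identified the optimum when both are forbidden. Finally, all of our policies use $M$, and it would be valuable to know how well a scheduler can do without it.

\begin{thebibliography}{99}

\bibitem{AAR} S.~Aalto, U.~Ayesta, and R.~Righter. On the Gittins index in the M/G/1 queue. \emph{Queueing Systems}, 63, 2009.

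\bibitem{Afeche} P.~Af\`eche. Incentive-compatible revenue management in queueing systems: Optimal strategic delay. \emph{Manufacturing \& Service Operations Management}, 15(3), 2013.

\bibitem{BN} D.~Bertsimas and J.~Ni\~no-Mora. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. \emph{Mathematics of Operations Research}, 21(2), 1996.

\bibitem{CDW12} Y.~Cai, C.~Daskalakis, and S.~M.~Weinberg. Optimal multi-dimensional mechanism design: Reducing revenue to welfare maximization. In \emph{FOCS}, 2012.

\bibitem{CDW16} Y.~Cai, N.~R.~Devanur, and S.~M.~Weinberg. A duality based unified approach to Bayesian mechanism design. In \emph{STOC}, 2016.

\bibitem{CD} Y.~Chen and J.~Dong. Scheduling with service-time information: The power of two priority classes. arXiv:2105.10499, 2021.

\bibitem{EIZ} A.~Estrada Rodriguez, R.~Ibrahim, and D.~Zhan. On customer (dis)honesty in unobservable queues: The role of lying aversion. Manuscript, University College London.

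\bibitem{FT} U.~Feige and M.~Tennenholtz. Mechanism design with uncertain inputs (to err is human, to forgive divine). In \emph{STOC}, 2011.

\bibitem{Gittins} J.~C.~Gittins. \emph{Multi-Armed Bandit Allocation Indices}. Wiley, 1989.

\bibitem{GM} I.~Grosof and M.~Mitzenmacher. Incentive compatible queues without money. arXiv preprint, February 2022.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HB} M.~Harchol-Balter. \emph{Performance Modeling and Design of Computer Systems}. Cambridge University Press, 2013.

\bibitem{HR} J.~D.~Hartline and T.~Roughgarden. Optimal mechanism design and money burning. In \emph{STOC}, 2008.

\bibitem{KM} T.~Kittsteiner and B.~Moldovanu. Priority auctions and queue disciplines that depend on processing time. \emph{Management Science}, 51(2), 2005.

\bibitem{Lin} D.~X.~Lin, C.~Onyeze, G.~Fikioris, S.~Banerjee, and \'E.~Tardos. Non-monetary mechanisms for stochastic scheduling via sampled pairwise externality compensation. arXiv:2610.25067, 2026.

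\bibitem{LLSW} C.~Liu, T.~Lykouris, J.~Shen, and A.~Wierman. Sparse predict and demote: Optimal scheduling with minimal size advice. arXiv:2611.10293, 2026.

\bibitem{MW} H.~Mendelson and S.~Whang. Optimal incentive-compatible priority pricing for the M/M/1 queue. \emph{Operations Research}, 38(5), 1990.

\bibitem{Mitz} M.~Mitzenmacher. Scheduling with predictions and the price of misprediction. In \emph{ITCS}, 2020.

\bibitem{Myerson} R.~B.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.

\bibitem{NR} P.~Nain and K.~W.~Ross. Optimal priority assignment with hard constraint. \emph{IEEE Transactions on Automatic Control}, 31(10), 1986.

\bibitem{SGM} Z.~Scully, I.~Grosof, and M.~Mitzenmacher. Uniform bounds for scheduling with job size estimates. In \emph{ITCS}, 2022.

\bibitem{SH} Z.~Scully and M.~Harchol-Balter. The Gittins policy in the M/G/1 queue. Extended version, arXiv:2111.10703, 2021.

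\bibitem{SOAP} Z.~Scully, M.~Harchol-Balter, and A.~Scheller-Wolf. SOAP: One clean analysis of all age-based scheduling policies. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2(1), 2018.

\bibitem{Olivier} G.~von Olivier. Kostenminimale Priorit\"aten in Wartesystemen vom Typ M/G/1. \emph{Elektronische Rechenanlagen}, 14(6), 1972.

\end{thebibliography}
\end{document}
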